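# ON THE SELECTION OF A PRESCRIBED IRRELEVANT VARIABLE IN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

With orthogonal regressors, AIC admits a given irrelevant variable with probability about 0.157, and BIC with probability of order $(T\log T)^{-1/2}$, where $T$ is the sample size. We ask how large this probability can be for other designs with $P$ regressors, when the response is pure normal noise. The criterion may be minimized over all subsets, along the forward order or along the backward order. For AIC with $T\ge 32P$, each search has designs on which the probability tends to one as $P$ grows. For all subsets the convergence is exponential and the condition number stays bounded. For BIC with $P\le T/(8\log^2T)$, the worst case jumps from at most $T^{-1/2+o(1)}$ to $1-o(1)$ as $P$ passes $\sqrt T$, up to logarithmic factors. For all-subsets BIC this happens even with all correlations $O(1/\log T)$ and all variance inflation factors arbitrarily near one.

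## § 1. Introduction

Consider the linear model
$$Y=X\beta+\varepsilon,\tag{1.1}$$
where $X=(x_1,\dots,x_P)$ is a nonrandom $T\times P$ matrix of rank $P$. For an index set $J$, let $S(J)$ be the residual sum of squares after regressing $Y$ on the columns in $J$. Put
$$\mathrm{IC}_c(J)=\log S(J)+c|J|/T.\tag{1.2}$$
This is AIC for $c=2$ and BIC for $c=\log T$.

An and Gu [1] compared three ways of minimizing (1.2). The first searches all subsets. The second searches the *forward order* $\emptyset=M_0\subset\dots\subset M_P$, in which each step adds the variable that lowers $S$ most. The third searches the *backward order* $N_P\supset\dots\supset N_0=\emptyset$, in which each step deletes the variable that raises $S$ least. We denote the selected sets by $\hat I_0,\hat I_1,\hat I_2$. The methods are called AIC, AIC$_1$, AIC$_2$ and BIC, BIC$_1$, BIC$_2$.

For fixed $P$ it is shown in [1] that BIC and BIC$_2$ are consistent, and that the other four methods eventually include all true variables. An example there shows that BIC$_1$ can keep one particular false variable for ever. That variable is favoured because it imitates the signal. This suggests a question:

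*Can noise alone make these methods select the same false variable nearly every time?*

Earlier work points the other way. A comparison of two models differing by one variable is asymptotically a test of level
$$\alpha(c)=\Pr(\chi_1^2>c),\tag{1.3}$$
and AIC is commonly read as selection at level $\alpha(2)=0.157$ (see [11], [12]). For nested candidates, the limiting probability that AIC admits any false variable is below $0.29$, however many there are (see [10], [13]). Nishii [8] described the limiting selection probabilities for a general design with fixed $P$. When $P$ is much larger than $\sqrt T$, BIC may admit *some* false variables (see [3]), but in an orthogonal design they change from sample to sample.

The closest work that we know concerns inference after selection. Berk et al. [2] used a design in which one column is correlated with many others. They showed that this column can be made to look highly significant by a rule which searches for that outcome. Leeb, Pötscher and Ewald [6] found only moderate effects when AIC or BIC was used instead. In those examples the variable of interest is kept in every model, so its selection is not at issue.

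We answer the question affirmatively for all three searches. Let $Y$ be pure normal noise, let $c\ge2$ and $T\ge8c^2P$, and put
$$L=P\alpha(c).\tag{1.4}$$
We construct designs with the following properties, where $C$ and $\gamma$ are positive constants.

| Search | Condition | Probability that variable 1 is *not* selected |
|---|---|---|
| all subsets | $L\ge Cc$ | $\le Ce^{-\gamma L}$ |
| forward order | $L\ge Cc$ | $\le Ce^{-\gamma L/c}$ |
| backward order | $L\ge Cc^3$ | $\le C(c/L)^{1/2}$ |

The first line is the main result. For AIC its design has bounded condition number. For BIC its correlations tend to zero and its variance inflation factors are near one. A simple bound in the other direction shows that, for BIC, the required number of variables is the least possible up to logarithmic factors.

The theorems are stated and proved in § 2. Their consequences and limitations are discussed in § 3.

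## § 2. The Probability of Selecting a Given Variable

Except in Theorem 5 we assume
$$Y\sim N(0,\sigma^2I_T),\qquad c\ge2,\qquad T\ge8c^2P.\tag{2.1}$$
The methods are scale invariant, so we take $\sigma=1$. Write $R$ for the Gram matrix of the normalized columns. Its off-diagonal entries are the correlations, and the diagonal entries of $R^{-1}$ are the variance inflation factors. The positive constants $C,\gamma$ may change from line to line.

Put $q(J)=\|Y\|^2-S(J)$. The joint law of the $S(J)$ depends only on $T$ and $X'X$. We may therefore describe a design by $P$ linearly independent vectors in any Euclidean space. Then $q(J)$ is the squared length of the projection of a standard normal vector $Z$ on the span of the vectors in $J$.

We first remove the logarithm from (1.2). Let $\hat I$ be any of the three selected sets, and let $J$ be another candidate in the same search. By concavity,
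$$0\le \mathrm{IC}_c(J)-\mathrm{IC}_c(\hat I)\le \frac{S(J)-S(\hat I)}{S(\hat I)}+\frac{c(|J|-|\hat I|)}T .$$
Hence $\hat I$ maximizes, among its candidates, the *score*
$$q(J)-\hat c\,|J|,\qquad \hat c=cS(\hat I)/T.\tag{2.2}$$
Now $S(\hat I)$ lies between the residual sum of squares of the full model, which is $\chi^2_{T-P}$, and $\|Y\|^2$, which is $\chi^2_T$. Put $c_\pm=c\pm1/8$. By (2.1) and the usual $\chi^2$ tail bounds,
$$\Pr(c_-\le\hat c\le c_+)\ge1-2e^{-\gamma T/c^2}\ge1-2e^{-\gamma P}.\tag{2.3}$$
In Theorems 2 to 4 we bound the probability of events on which the conclusion holds for every $\hat c\in[c_-,c_+]$. The error in (2.3) is then absorbed in the stated bounds.

We shall also use two consequences of the form of the $\chi_1^2$ density:
$$\alpha(t+s)\le e^{-s/2}\alpha(t)\quad(s,t\ge0),\qquad \alpha(c+2)\ge\alpha(c)/4\quad(c\ge2).\tag{2.4}$$

The first theorem is a routine union bound. It serves to locate the threshold.

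**Theorem 1.** *Assume (2.1) with $c=\log T$, and let $T\to\infty$. Uniformly over all designs, for $i=0,1,2$,*

*(a) $\Pr(1\in\hat I_i)\le\{1+o(1)\}\alpha(\log T)$ if $P=o\{T^{1/2}(\log T)^{-3/2}\}$;*

*(b) $\Pr(1\in\hat I_i)\le T^{-1/2+o(1)}$ if $P=o\{(T\log T)^{1/2}\}$.*

**Proof.** The empty set is a candidate in every search. So a set $J$ of size $k$ can be selected only if $\mathrm{IC}_c(J)\le\mathrm{IC}_c(\emptyset)$, which implies $q(J)\ge(ck/T)S(J)$. Here $q(J)$ and $S(J)$ are independent $\chi_k^2$ and $\chi^2_{T-k}$ variables. Chernoff's bound with parameter $(1-1/c)/2$, together with (2.1), bounds this probability by
$$c^{k/2}\{1+(c-1)k/T\}^{-(T-k)/2}\le\theta^k,\qquad \theta=e\sqrt c\,e^{-c/2}.$$
The comparison of $J=\{1\}$ with $\emptyset$ is a $t$-test of level $\{1+o(1)\}\alpha(c)$. Summing over the other sets that contain 1 gives
$$\Pr(1\in\hat I_i)\le\{1+o(1)\}\alpha(c)+\theta(e^{P\theta}-1).$$
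Since $\theta\asymp(\log T/T)^{1/2}$ and $\alpha(c)\asymp(T\log T)^{-1/2}$, both assertions follow. ∎

**Theorem 2.** *For each $\epsilon\in(0,1)$ there are constants $C,\gamma>0$ and $c_0\ge2$ with the following property. If (2.1) holds and $L\ge Cc$, then there is a design for which*
$$\Pr(1\in\hat I_0)\ge1-Ce^{-\gamma L}.\tag{2.5}$$
*If $c\le c_0$, the condition number of $R$ is at most $C$. If $c>c_0$, then*
$$\lambda_{\min}(R)\ge1-\epsilon,\qquad \max_{i\ne j}|R_{ij}|\le C/c.\tag{2.6}$$

**Proof.** The design consists of many orthogonal blocks, together with $x_1$. In each block, one well-chosen column would fit the noise profitably were it not for a useless component that it carries. Two columns can cancel that component, but the second does not repay its penalty. The variable $x_1$ offsets it in all blocks at once, for a single penalty.

*Step 1. Reduction to one block.* By a *block* we mean linearly independent vectors $\mu,v_1,\dots,v_m$ in a Euclidean space carrying a standard normal vector $Z$. With $q$ computed from the $v_j$, put
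$$F=\max_{J\subseteq\{1,\dots,m\}}\{q(J)-c_-|J|\},\qquad H=\max_{j,\;t\in\mathbb R}\{\|Z\|^2-\|Z+\mu-tv_j\|^2\}-c_+.$$
Suppose that, for a constant $A$ depending only on $\epsilon$, we have a block satisfying
$$E(H-F)\ge\tfrac14,\qquad Ee^{|H-F|/A}\le A,\qquad m\le A/\alpha(c).\tag{2.7}$$

Take $B=\lfloor(P-1)/m\rfloor$ mutually orthogonal copies of it, indexed by $b$. If $C$ is large, then $B\ge\gamma L$ and $B\ge8c_+$. The columns of the design are all the $v_{bj}$ and
$$x_1=\mu_1+\dots+\mu_B.$$
Any further columns are taken orthogonal to these and to each other. They add the same amount to the best score with and without variable 1, so we ignore them.

A set without variable 1 has score at most $\sum_bF_b$. On the other hand, let $j(b),t_b$ attain $H_b$. The set $J$ consisting of variable 1 and these $B$ columns has in its span the vector $w=\sum_bt_bv_{b,j(b)}-x_1$. Hence
$$q(J)\ge\|Z\|^2-\|Z-w\|^2=\sum_b(H_b+c_+),$$
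and its score is at least $\sum_bH_b-c_+$. Thus variable 1 is selected whenever $\sum_b(H_b-F_b)>B/8$. The summands are i.i.d., so (2.7) and Bernstein's inequality give (2.5).

Moreover,
$$\Big\|t_1x_1+\sum_{b,j}t_{bj}v_{bj}\Big\|^2=\sum_b\Big\|t_1\mu_b+\sum_jt_{bj}v_{bj}\Big\|^2,\qquad\|x_1\|^2=B\|\mu\|^2 .$$
So the eigenvalues of $R$ lie between the extreme eigenvalues of the correlation matrix of $(\mu,v_1,\dots,v_m)$. The correlation of $x_1$ with $v_{bj}$ is $B^{-1/2}\le c^{-1/2}$ times that of $\mu$ with $v_j$.

It remains to find the blocks. Step 2 gives a single block serving for all $c\le c_0$, whatever $c_0$ may be. Steps 3 and 4 treat large $c$ and determine $c_0$.

*Step 2. Bounded penalties.* Let $d$ be a large integer, to be fixed below, and let $z\sim N(0,I_d)$. Choose $m>d+1$ and $e_1,\dots,e_m\in\mathbb R^d$ with
$$E\min_j\|z-e_j\|^2<\tfrac18 .$$
Complete the vectors $(1,e_j)$ to the columns of an $m\times m$ matrix, with rows numbered $0,\dots,m-1$. We require that, for every $k$, all $k\times k$ minors from the first $k$ rows be nonzero. Each such minor is a nonzero polynomial in the free entries, as a Vandermonde matrix shows. So the requirement can be met after an arbitrarily small change of the $e_j$.

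Multiply row $0$ by $\delta^{-1}$, multiply row $d+i$ by $\delta^i$ for $i\ge1$, and append a zero row. The resulting columns are the $v_j$. Put $\mu=(\delta^{-1},0,\dots,0,\delta)$. Write
$$Z=(Z_0,\dots,Z_m),\qquad z=(Z_1,\dots,Z_d),\qquad W_k=Z_0^2+\dots+Z_{k-1}^2.$$

Let $\delta\to0$. Then $v_j-\mu\to(0,e_j,0,\dots,0)$. Taking $t=1$ in the definition of $H$ gives
$$\liminf EH\ge d-\tfrac18-c_+.\tag{2.8}$$

Clearly $q(\{j\})\to Z_0^2$. If $|J|=k\ge d+1$, the span of the columns in $J$ tends to the space of the first $k$ coordinates. To see this, reduce their top $k\times k$ submatrix to the identity by column operations; all lower entries are then $O(\delta)$. Hence $q(J)\to W_k$. By monotonicity, $\limsup q(J)\le W_{d+1}$ when $|J|\le d+1$. Treating separately the sizes $k\le1$, $2\le k\le d+1$ and $k>d+1$, we obtain
$$\limsup F\le W_{d+1}-2c_-+(2c_0-\|z\|^2)_++(U-d+1)_+,$$
where $U=\max_{i\ge0}(W_{d+1+i}-W_{d+1}-15i/8)$.

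Whatever $d$ and $m$ are, $U$ is stochastically bounded by the supremum of a random walk with steps $\chi^2_1-15/8$, and this supremum is integrable. So we can fix $d$, depending only on $c_0$, such that the two positive parts have total expectation at most $1/8$. Since $0\le F\le\|Z\|^2$, Fatou's lemma and (2.8) give
$$\liminf E(H-F)\ge2c_--c_+-\tfrac54=c-\tfrac{13}8\ge\tfrac38 .$$
The vectors do not depend on $c$, so these limits are uniform in $c\in[2,c_0]$. Fix a small $\delta$. Then $|H-F|\le C(1+\|Z\|^2)$, and (2.7) follows. The block is fixed, so the condition number of $R$ is bounded.

*Step 3. A limiting problem for large penalties.* Let $\lambda\ge1$, let $\nu$ be a symmetric law on $\mathbb R^n$, and let $0\ne\eta\in\mathbb R^n$. Let $(s_j,u_j)$ be the points of a Poisson process with intensity $\frac\lambda2e^{-s/2}ds\,\nu(du)$ on $\mathbb R\times\mathbb R^n$. Let $y\sim N(0,I_n)$ be independent of it. With $J$ ranging over finite sets of points, including the empty set, put
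$$F^*=\sup_J\Big\{\sum_{j\in J}s_j+\|y\|^2-\Big\|y-\sum_{j\in J}u_j\Big\|^2\Big\},$$
$$H^*=\sup_j\{s_j+\|y\|^2-\|y+\eta-u_j\|^2\},\qquad \tau^2=(\epsilon^{-1}-1)\|\eta\|^2 .$$
We claim that the parameters can be chosen, with $\nu$ finitely supported, so that
$$EH^*-\tau^2-EF^*>1.\tag{2.9}$$

In this step $C$ is absolute. Take $K\ge1$ large, and then $d$ large in terms of $K$. Put
$$n=d+2,\qquad \lambda=e^{0.4K},\qquad h^2=0.3K,\qquad \kappa=(K/d)^{1/2}.$$
For the moment let $u_j=(\sigma_jh,w_j)$, where $\sigma_j$ is a fair sign and $w_j\sim N(0,\kappa I_{d+1})$ is independent of it. Write $y=(\zeta,z)$ correspondingly, and put $\eta=(\epsilon h,0)$.

We use a standard property of exponential intensities (see [9]). If the $s_j$ are displaced by i.i.d. amounts $D_j$, the result is a Poisson process whose intensity is multiplied by $Ee^{D/2}$. Its largest point equals $2\log(\lambda Ee^{D/2})+G$, where $G$ has a fixed Gumbel law.

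First consider single points. Conditionally on $z$, this property gives
$$V:=\max_j\{s_j+2\langle z,w_j\rangle-\|w_j\|^2\}=0.8K+\Big\{\frac{\kappa\|z\|^2}{1+\kappa}-(d+1)\log(1+\kappa)\Big\}+G.$$
As $d\to\infty$, the mean of the last expression in braces tends to $-K/2$, and its variance tends to $2K$. Hence $E|V-h^2|\le C\sqrt K$ for large $d$. The same holds for the maximum $V'$ over the points with $\sigma_j=1$. Now
$$H^*\ge V'+2(1-\epsilon)h\zeta-(1-\epsilon)^2h^2,\qquad \tau^2=\epsilon(1-\epsilon)h^2,$$
and therefore
$$EH^*-\tau^2\ge0.3\epsilon K-C\sqrt K.\tag{2.10}$$
In $F^*$, the sets of size at most one contribute no more than $|V-h^2|+2h|\zeta|$. This has expectation at most $C\sqrt K$.

Next let $|J|=k\ge2$. The first coordinate contributes at most $\zeta^2$ to the value of $J$ in $F^*$. Let $p_j=\langle w_j,z\rangle/\|z\|$, and let $w_J^\perp$ be the component of $\sum_Jw_j$ orthogonal to $z$. Put
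$$\rho_k=\frac{k\kappa}{1+k\kappa},\qquad r_k=(1-\rho_k)\|z\|,\qquad t_{jk}=s_j-0.8K+2r_kp_j-\kappa r_k^2 .$$
For $\Gamma=\sum_Jp_j$ we have $2\|z\|\Gamma-\Gamma^2\le2r_k\Gamma+(\|z\|-r_k)^2$. Also $k\kappa r_k^2+(\|z\|-r_k)^2=\rho_k\|z\|^2$. So the value of $J$ is at most
$$\zeta^2+\sum_{j\in J}t_{jk}+0.8Kk+\rho_k\|z\|^2-\|w_J^\perp\|^2.\tag{2.11}$$

Fix $k$ and condition on $z$. By the displacement property, the $t_{jk}$ form a Poisson process with intensity $\frac12e^{-t/2}dt$. The components of the $w_j$ orthogonal to $z$ are independent $N(0,\kappa I_d)$ marks of this process. In particular $Q_k=\sum_j(t_{jk})_+$ has a fixed law with finite variance, so
$$E\sup_k(Q_k-k)_+\le\sum_kE(Q_k-k)_+\le C.$$
Furthermore,
$$\rho_k\|z\|^2\le d\rho_k+0.05d\rho_k^2+5(\|z\|^2-d)^2/d,$$
and the last term has expectation at most $C$. Thus, apart from a nonnegative term which is free of $J$ and has expectation at most $C$, (2.11) is bounded by
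$$D(J)=\sum_{j\in J}\min(t_{jk},0)+k+0.8Kk+d\rho_k+0.05d\rho_k^2-\|w_J^\perp\|^2 .$$

Take $\vartheta=0.55$. Then $\int e^{\vartheta\min(t,0)}\frac12e^{-t/2}dt=11$. From $\log(1+x)\ge2x/(2+x)$ we get
$$Ee^{-\vartheta k\kappa\chi_d^2}=(1+2\vartheta k\kappa)^{-d/2}\le\exp\Big(-\frac{\vartheta d\rho_k}{1-0.45\rho_k}\Big)\le e^{-\vartheta d(\rho_k+0.45\rho_k^2)} .$$
The multivariate Mecke formula (see [5]) expresses the expected sum over the $k$-point subsets of a Poisson process as $1/k!$ times the integral against the product intensity. Since $11e^\vartheta<20$, it gives
$$E\sum_{|J|\ge2}e^{\vartheta D(J)}\le\sum_{k\ge2}\frac{20^k}{k!}\exp\{\vartheta(0.8Kk-0.4d\rho_k^2)\}.\tag{2.12}$$
As $d\to\infty$ we have $d\rho_k^2\to Kk^2$, and $0.8k\le0.4k^2$ for $k\ge2$. By dominated convergence, (2.12) is at most $e^{21}$ for large $d$. Jensen's inequality then gives
$$E\sup_{|J|\ge2}D(J)_+\le\vartheta^{-1}\log(1+e^{21}).$$
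Altogether $EF^*\le C\sqrt K$. With (2.10) this yields (2.9) for large $K$.

To make $\nu$ finitely supported, replace $u_j$ by $\phi_l(u_j)$. Here $\phi_l$ is odd and takes finitely many values, $\|\phi_l(u)\|\le\|u\|$, and $\phi_l(u)\to u$ as $l\to\infty$. Only the finitely many sets with $\sum_Js_j\ge-\|y\|^2$ matter in $F^*$, and $0\le F^*\le\|y\|^2+\sum_j(s_j)_+$. Hence $EF^*$ converges to its former value. The point with the largest $s_j$ supplies an integrable lower bound for $H^*$ that is free of $l$. By Fatou's lemma, the lower limit of $EH^*$ is at least its former value. So (2.9) persists for large $l$.

*Step 4. Large penalties.* Fix the parameters found in Step 3. Let $m=\lceil\lambda/\alpha(c_-)\rceil\le2\lambda/\alpha(c)$. Choose nonrandom $u_1,\dots,u_m$ in the support of $\nu$ whose empirical law tends to $\nu$ as $c\to\infty$. Let $f_0,\dots,f_m$ be orthonormal vectors orthogonal to $\mathbb R^n$, and put
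$$v_j=f_j+c^{-1/2}u_j,\qquad \mu=\eta+\tau f_0 .\tag{2.13}$$
For large $c$, the $f$-component of each vector carries at least the fraction $1-\epsilon$ of its squared length. So the smallest eigenvalue of their correlation matrix is at least $1-\epsilon$. The correlations among the $v_j$ are $O(1/c)$, and those with $\mu$ are $O(c^{-1/2})$. By Step 1 this gives (2.6).

Let $y$ be the component of $Z$ in $\mathbb R^n$, and put
$$g_j=\langle Z,f_j\rangle,\qquad s_j=g_j^2-c_-,\qquad u_j'=c^{-1/2}g_ju_j .$$
We have $m\alpha(c_-+s)\to\lambda e^{-s/2}$, and $\nu$ is symmetric. Hence, on each set $[-t,\infty)\times\mathbb R^n$, the points $(s_j,u_j')$, $1\le j\le m$, converge in law to the process of Step 3.

Let $U_J$ be the matrix with columns $c^{-1/2}u_j$, $j\in J$, and put $y_J=y-\sum_Ju_j'$. Write the regression coefficients as $g_J+b$ and minimize over $b$. This gives
$$q(J)-c_-|J|=\sum_{j\in J}s_j+\|y\|^2-\langle y_J,(I+U_JU_J^{\top})^{-1}y_J\rangle,\tag{2.14}$$
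where $\|U_JU_J^{\top}\|\le C|J|/c$. Taking $t=g_j$ in the definition of $H$ gives
$$H\ge H':=\max_j\{s_j+\|y\|^2-\|y+\eta-u_j'\|^2\}-2\tau g_0-\tau^2-\tfrac14 .\tag{2.15}$$

Let $s^*=\max_js_j$. Then $H\le s^*+\|y\|^2+g_0^2$. Using the index of $s^*$ in (2.15) for a lower bound, we see that $F$, $|H|$ and $|H'|$ are all at most
$$C\Big\{1+\|y\|^2+g_0^2+|s^*|+\sum_j(s_j)_+\Big\}.\tag{2.16}$$
By (2.4),
$$E\exp\Big\{\tfrac14\sum_j(s_j)_+\Big\}\le\{1+\alpha(c_-)\}^m\le e^{2\lambda},\qquad \Pr(s^*<-t)\le\exp(-\lambda e^{t/2})\quad(t\ge0).$$
So (2.16) has an exponential moment bounded uniformly in $c$. This is the second condition in (2.7).

It also follows that the points with $s_j<-t$ can be discarded from $F$ and $H'$, outside an event whose probability tends to zero as $t\to\infty$, uniformly in $c$. The number of remaining points is bounded in probability. By (2.14) and (2.15), therefore,
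$$F\to F^*,\qquad H'\to H^*-2\tau g_0-\tau^2-\tfrac14$$
in law. By uniform integrability the expectations converge too. Now (2.9) gives $\liminf_{c\to\infty}E(H-F)\ge3/4$. Hence (2.7) holds for all $c$ beyond some $c_0$. ∎

The forward order selects a whole prescribed set of false variables, for a different reason. It can be made to pass through them before it reaches the columns that fit the noise well.

**Theorem 3.** *There are absolute constants $C,\gamma>0$ with the following property. If (2.1) holds and $L\ge Cc$, then for some integer $r\ge\gamma L/c$ and some design,*
$$\Pr(\{1,\dots,r\}\subseteq\hat I_1)\ge1-Ce^{-\gamma L/c}.$$

**Proof.** Choose an odd integer $n\in[L/64,L/32]$, and put $r=\lfloor n/(20c)\rfloor\ge1$. Let $a_0,\dots,a_{4r},f_1,\dots,f_{P-4r}$ be orthonormal, and put $z_i=\langle Z,a_i\rangle$ and $g_j=\langle Z,f_j\rangle$. Define
$$x(t)=\sum_{i=0}^{4r}(\delta t)^ia_i .$$
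The design has $4r$ *outer* columns $x(t)$, one for each nonzero integer node $t\in[-r,3r]$. Those with $t<0$ are variables $1,\dots,r$. It also has $P-4r$ *central* columns $x(0)+\delta'f_j$. All these columns are linearly independent. We first take $\delta$ small, and then $\delta'$ small.

We begin with the forward order on the nodes $-r,\dots,3r$, counting $0$ as a single node. Suppose that $t_1,\dots,t_k$ have entered, where $0\le k<3r$. Adding $x(t)$ is equivalent to adding the divided difference
$$\delta^{-k}x[t_1,\dots,t_k,t]=a_k+\delta(t_1+\dots+t_k+t)a_{k+1}+O(\delta^2).$$
By the same formula, the projection on the entered columns is within $O(\delta)$ of the projection on $a_0,\dots,a_{k-1}$. The residual of the divided difference is therefore $\rho+\delta ta_{k+1}+O(\delta^2)$, where $\rho=a_k+O(\delta)$ does not depend on $t$. So adding $x(t)$ increases $q$ by
$$\frac{\langle Z,\rho\rangle^2}{\|\rho\|^2}+2\delta t\,z_kz_{k+1}+O(\delta^2\|Z\|^2).\tag{2.17}$$

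With probability tending to one as $\delta\to0$, step $k+1$ thus takes the smallest unused node if $z_kz_{k+1}<0$, and the largest otherwise. The signs of these products are independent and fair. By Hoeffding's inequality, at least $r$ of the first $3r$ are negative with probability at least $1-e^{-r/6}$. In that case all negative nodes enter before the node $0$.

Until a central column enters, the gain of each central column tends to that of the node $0$ as $\delta'\to0$. So for suitable $\delta,\delta'$, with probability at least $1-Ce^{-\gamma r}$, variables $1,\dots,r$ precede every central column. It remains to show that $\hat I_1$ contains a central column.

The sets on the path before the first central column have score at most $\sum z_i^2$, a $\chi^2_{4r+1}$ variable. As $n\ge40r$, this is less than $n$ outside an event of probability $Ce^{-\gamma r}$.

Now consider a set with a nonempty collection $D$ of central columns. Its span is the orthogonal sum of two spaces. One consists of the contrasts of the $f_j$, $j\in D$. The other is spanned by its outer columns and by $a_0+\delta'|D|^{-1}\sum_Df_j$. The first space contributes $\sum_D(g_j-\bar g_D)^2$ to $q$. The contribution of the second has a limit free of $D$ as $\delta'\to0$. So, with probability as near one as we wish, every central column that enters after the first maximizes $|g_j-\bar g_D|$ among the unused ones.

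Put $b=(c+2)^{1/2}$. By (2.4), the expected number of $g_j$ above $b$ is at least $L/16$. Outside an event of probability $2e^{-\gamma L}$, at least $n$ of them exceed $b$ and at least $n$ are below $-b$.

Let $G_s$ be the sum of the first $s$ values $g_j$ to enter. For $1\le s<n$ the next value is the largest or the smallest unused one, so $|G_s|+|G_{s+1}|\ge b$. It increases $\sum_D(g_j-\bar g_D)^2$ by
$$\Delta_s\ge\frac s{s+1}\Big(b+\frac{|G_s|}s\Big)^2\ge b^2+\frac{2b|G_s|-b^2}{s+1}.$$
Hence, for $s\le n-2$,
$$\Delta_s+\Delta_{s+1}\ge2b^2-\frac{b^2}{(s+1)(s+2)} .$$
Summing over odd $s$ shows that $q\ge(n-2)b^2$ when the $n$th central column enters. The score at that step is at least
$$(n-2)(c+2)-c_+(n+4r)\ge n,$$
because $n\ge20cr$. This exceeds the score of every set preceding the first central column. ∎

**Theorem 4.** *There is an absolute constant $C$ such that, if (2.1) holds and $L\ge Cc^3$, then for some design*
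$$\Pr(1\in\hat I_2)\ge1-C(c/L)^{1/2}.$$

**Proof.** Put $d=\lfloor(L/(64c))^{1/2}\rfloor$ and $m=d^2$. By the choice of $C$ we may assume that $d$ is large and $d\ge2c+4$.

Let $w_1,\dots,w_m$ be independent $N(0,I_d)$ vectors, independent of $Z$. Let $f_1,\dots,f_m$ be orthonormal and orthogonal to $\mathbb R^d$. Take $x_1,\dots,x_m$ to be the basis dual to the vectors $w_j+\delta f_j$ within their span, and call these columns the *first group*. The other $P-m$ columns, the *second group*, are orthonormal and orthogonal to the first group. Let $z$ be the component of $Z$ in $\mathbb R^d$.

Deleting a subset $D$ of the first group lowers $q$ by the squared length of the projection of $Z$ on the vectors $w_j+\delta f_j$, $j\in D$. For $|D|\le d$ this tends, as $\delta\to0$, to the squared length of the projection of $z$ on the $w_j$, $j\in D$.

Outside an event of probability $Ce^{-\gamma d}$ we have $3d/4\le\|z\|^2\le2d$. Fix $D$ with $|D|\le d-2$, and condition on such a $z$ and on the $w_j$, $j\in D$. The limiting cost of a further deletion $j\notin D$ is $\langle z,e_j\rangle^2$. Here the $e_j$ are independent and uniform on the unit sphere of a subspace of dimension at least two. Each cost is below $1/4$ with probability at least
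$$\frac2\pi\arcsin\frac1{2\sqrt{2d}}\ge\frac1{5\sqrt d}.$$
So the probability that some such $D$ admits no deletion of cost below $1/4$ is at most
$$m^d\exp\{-(m-d)/(5\sqrt d)\}\le e^{-d}.$$
On the other hand, any $d$ deletions have limiting total cost $\|z\|^2$. For a small fixed $\delta$, the following therefore holds with probability at least $1-Ce^{-\gamma d}$. The first $d-1$ deletions from the first group cost less than $1/4$ each, and after them every possible next deletion from that group costs more than $d/2\ge c+2$.

The deletion costs in the second group are independent $\chi_1^2$ variables, and deletions in one group do not affect the costs in the other. By (2.4), $\alpha(c+1)-\alpha(c+2)\ge\alpha(c)/8$. So with probability at least $1-e^{-\gamma L}$, at least $L/32$ of these costs lie in $(c+1,c+2)$.

On these events the backward order begins with the $d-1$ cheap deletions from the first group and all deletions of cost at most $c+1$ from the second. Call the resulting set $J$. Before touching the first group again, the path must delete all columns with costs in $(c+1,c+2)$. The score of $J$ therefore exceeds that of any later set which has lost a further column of the first group by at least
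$$\frac L{32}(c+1-c_+)-c_+m>0 .$$
Thus $\hat I_2$ omits at most $d-1$ of the $m=d^2$ columns of the first group.

Average over the $w_j$ and over these $m$ indices. We find a realization of the design and an index which is omitted with probability at most $1/d+Ce^{-\gamma d}$. Numbering this index 1 proves the theorem. ∎

For BIC we have $L\asymp P(T\log T)^{-1/2}$, and the four theorems combine as follows.

**Corollary.** *Assume (2.1) with $c=\log T$, and let $T\to\infty$. Let $\pi_i$ be the supremum of $\Pr(1\in\hat I_i)$ over all designs. If $P=o\{(T\log T)^{1/2}\}$, then $\pi_i\le T^{-1/2+o(1)}$ for $i=0,1,2$. On the other hand, for a large absolute constant $C$,*

- *$\pi_0\to1$ if $P\ge CT^{1/2}(\log T)^{3/2}$;*
- *$\pi_1\to1$ if $P/\{T^{1/2}(\log T)^{3/2}\}\to\infty$;*
- *$\pi_2\to1$ if $P\ge CT^{1/2}(\log T)^{7/2}$.*

For AIC the phenomenon is already present in the setting of [1], where the number of variables is fixed, a signal is allowed, and the errors need not be normal.

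**Theorem 5.** *Let the errors in (1.1) be i.i.d. with mean zero, positive variance and finite fourth moment. Fix $p\ge0$ and a sufficiently large $P$. For each of AIC, AIC$_1$ and AIC$_2$ there are $P$ false and $p$ true periodic regressors with the following property. Whatever the fixed nonzero true coefficients are, the probability of selecting the false variable 1 has a limit as $T\to\infty$. This limit is at least $1-Ce^{-\gamma P}$ for AIC and AIC$_1$, and at least $1-CP^{-1/2}$ for AIC$_2$. The constants are absolute.*

**Proof.** Let $G$ be the Gram matrix constructed for $c=2$ in Theorem 2 (with $\epsilon=1/2$), Theorem 3 or Theorem 4. Repeat periodically the rows of a square matrix whose Gram matrix is $\operatorname{diag}(G,I_p)$. Let the last $p$ columns form the true set $I$. Then
$$X'X=\frac{T}{P+p}\operatorname{diag}(G,I_p)+O(1).$$
Adding a true variable to any set lowers $S$ by an amount of exact order $T$, whereas a false variable lowers it by $O_p(1)$. So, with probability tending to one, the true variables enter the forward order first, leave the backward order last, and belong to all three selected sets.

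By the central limit theorem, the variables $T\log\{S(I)/S(I\cup J)\}$, indexed by sets $J$ of false variables, converge jointly in law to the normal-theory variables $q(J)$ belonging to $G$. For $J\ne J'$, the difference $q(J)-q(J')$ is a nonzero quadratic form and has no atoms. Hence the selected set of false variables converges in law to the set obtained from the score $q(J)-2|J|$ by the same search. The proofs of Theorems 2 to 4 cover this score, with $L=P\alpha(2)$. ∎

## § 3. Some Further Discussions

A variable that is selected again and again in independent repetitions of an experiment is usually believed to be relevant. The theorems show that, if the design is held fixed, this belief needs a condition on the design. For all-subsets AIC, the same noise variable can appear in every one of exponentially many repetitions, with high probability. For all-subsets BIC, small correlations and small variance inflation factors are not a sufficient condition. The exchangeability assumption in stability selection [7] is an example of a condition that prevents any one noise variable from being favoured.

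The lasso does not behave in this way under pure noise. Take unit columns and $\sigma=1$, and minimize $\frac12\|Y-X\beta\|^2+\sqrt c\,\|\beta\|_1$. Variable 1 is selected exactly when $|\langle x_1,r(Y)\rangle|>\sqrt c$, where $r(Y)$ is the lasso residual computed without $x_1$. This residual is the projection of $Y$ on a symmetric convex set. So $\langle x_1,r(Y)\rangle$ is odd and 1-Lipschitz. Gaussian concentration about the median (see [4]) then bounds the selection probability by $\alpha(c)$, for every design.

For AIC the exponential rate in (2.5) is best possible up to a factor $\log\log P$ in the exponent. Indeed, for any design a union bound gives $q(J)<C|J|\log P$ for all nonempty $J$ with probability at least $1/2$. Shrinking a subset of $\mathbb R^P$ by a factor $s\le1$ multiplies its normal measure by at least $s^P$. So $q(J)<|J|$ for all nonempty $J$ with probability at least $\frac12(C\log P)^{-P/2}$. Independently, the full residual sum of squares exceeds $T/2$ with probability bounded below. On both events (2.2) shows that the empty set is selected.

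Our results concern the worst case. The designs depend on the method and on $P$ and $c$, and the constants obtained are very large. In (2.6) the largest eigenvalue of $R$ is not bounded, and the designs of Theorems 3 and 4 are highly collinear. We have not determined the exact power of $\log T$ at which the jump in the Corollary occurs; for all-subsets BIC our two bounds differ by one factor $\log T$. Nor do we know whether AIC can select a prescribed false variable with probability near one when the condition number is near one.

## References

[1] An, H. and Gu, L., On the selection of regression variables, *Acta Math. Appl. Sinica*, **2** (1985), 27–36.

[2] Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L., Valid post-selection inference, *Ann. Statist.*, **41** (2013), 802–837.

[3] Chen, J. and Chen, Z., Extended Bayesian information criteria for model selection with large model spaces, *Biometrika*, **95** (2008), 759–771.

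[4] Ledoux, M., *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[5] Last, G. and Penrose, M., *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[6] Leeb, H., Pötscher, B. M. and Ewald, K., On various confidence intervals post-model-selection, *Statist. Sci.*, **30** (2015), 216–227.

[7] Meinshausen, N. and Bühlmann, P., Stability selection, *J. Roy. Statist. Soc. B*, **72** (2010), 417–473.

[8] Nishii, R., Asymptotic properties of criteria for selection of variables in multiple regression, *Ann. Statist.*, **12** (1984), 758–765.

[9] Ruzmaikina, A. and Aizenman, M., Characterization of invariant measures at the leading edge for competing particle systems, *Ann. Probab.*, **33** (2005), 82–113.

[10] Shibata, R., Selection of the order of an autoregressive model by Akaike's information criterion, *Biometrika*, **63** (1976), 117–126.

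[11] Sutherland, C., Hare, D., Johnson, P. J., Linden, D. W., Montgomery, R. A. and Droge, E., Practical advice on variable selection and reporting using Akaike information criterion, *Proc. R. Soc. B*, **290** (2023), 20231261.

[12] Teräsvirta, T. and Mellin, I., Model selection criteria and model selection tests in regression models, *Scand. J. Statist.*, **13** (1986), 159–171.

[13] Woodroofe, M., On model selection and the arc sine laws, *Ann. Statist.*, **10** (1982), 1182–1194.
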